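\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\gale}{g_{\mathrm{ALE}}}
\DeclareMathOperator{\osc}{osc}

\title{Edge Averages for Proving the Consistency of\\ Accumulated Aggregated D-Optimal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The A2D2E method of Chang and Chang estimates a main effect of a black-box model from slopes fitted on small hypercubes. Their main theorem says that its population curve converges to the accumulated local effect (ALE). We give a proof of a few lines. A hypercube slope is an average of difference quotients along edges, so each bin slope is close to the ALE integrand throughout its bin, and integrating this one inequality proves the theorem. The argument uses no Taylor expansion or sign identities, needs one derivative instead of two, and gives uniform convergence. The original theorem also asserts an error of $O(h+\delta^2)$ for bin width $h$ and edge length $\delta$. We show that this clause is false under the stated hypotheses, and that our inequality yields it when the ALE integrand has bounded variation. The same viewpoint shortens the proof of consistency for a fitted surrogate and leads to a complete proof of joint consistency, even with one observation per bin.
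\end{abstract}

\section{Introduction}

A main effect curve summarizes how a prediction responds to one input. When the inputs are dependent, a standard choice is the ALE curve of Apley and Zhu~\cite{apley}, which integrates the conditional mean of a partial derivative. Chang and Chang~\cite{chang} estimate this derivative by least squares on the vertices of a cube around each observation, and call the resulting method A2D2E. Their main theorem states that \textbf{A2D2E and ALE have the same population limit}. A second theorem and a corollary extend it to finite samples and fitted models.

Their proof expands the model to second order at every vertex, evaluates three sums over sign vectors, estimates a remainder, and then builds a Riemann sum. The purpose of the expansion is to make the local slope accurate to order $\delta^2$. However, the theorem assumes $\delta\le h$, so an error of order $\delta$ is already within $O(h+\delta^2)$. That much follows from the mean value theorem on a single edge.

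\paragraph{Main contributions.}
First, we prove the integral representation \cite[Theorem~1]{chang} from one pointwise inequality. The entire proof is Sec.~\ref{sec:edge} together with Appendix~\ref{app:one}. Second, we correct its rate clause. Under the original hypotheses convergence can be arbitrarily slow, so that clause cannot be proved as printed. We obtain it under either of two mild extra conditions (Theorem~\ref{thm:one} and Sec.~\ref{sec:sens}). Third, we give a shorter proof of \cite[Theorem~2]{chang}, which is valid when the surrogate is trained on the same data. Finally, we prove \cite[Corollary~1]{chang} without any growth condition on the number of observations per bin. No result of~\cite{chang} is used.

\subsection{Relation to Previous Works}

Apart from~\cite{chang}, whose proofs are the only ones we know for A2D2E, the closest work is that of Apley and Zhu~\cite{apley} on the two-point ALE estimator. The general plan of passing from difference quotients to an integral of derivatives, and of applying the strong law in each bin, goes back to them. As summarized by Hei{\ss} et al.~\cite{heiss}, their joint consistency result requires the sample to grow fast enough relative to the number of bins. The description of a factorial main effect as an average of one-factor differences is textbook material~\cite{wu}, and our integration step is Darboux's comparison of upper and lower sums. We claim neither as new. Our observation is that these two facts are enough. Appendix~\ref{app:review} credits the other ingredients.

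\section{Proposed Argument}

\paragraph{Notations.}
The input $X$ takes values in a compact set $\X\subset\mathbb{R}^p$. Fix a coordinate $d$, and write $Z=X_d$ and $\partial_d=\partial/\partial x_d$. Throughout, $Z$ has support $[a,b]$ and a density $p_d>0$ on it, and $L=b-a$. Cut points $a=z^1<\dots<z^{K+1}=b$ define the bins $B_1=[z^1,z^2]$ and $B_k=(z^k,z^{k+1}]$ for $k\ge2$. The width of $B_k$ is $\ell_k$, the largest width is $h$, and $J(t)$ is the index with $t\in B_{J(t)}$.

As usual, $f\in C^r(\X)$ means that $f$ is $C^r$ on an open set containing $\X$. We then take $\delta$ small enough that all cubes $Q(\x)=\x+[-\delta/2,\delta/2]^p$, $\x\in\X$, lie in a fixed compact subset of that open set. For $f\in C^1(\X)$, let $M>0$ bound $|\partial_d f|$ on $\X$, and put
\[
m(z)=\E[\partial_d f(X)\mid Z=z],\qquad \gale(t)=\int_a^t m(z)\,dz .
\]
Finally, $\osc_B m=\sup_B m-\inf_B m$.

\subsection{A Unified View: Local Slopes as Edge Averages}\label{sec:edge}

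The local slope that A2D2E assigns to a function $u$ at $\x$ is the first sum below \cite[Eq.~(5)]{chang}. Pairing the two ends of each edge in direction $d$ gives the second:
\begin{equation}\label{eq:edge}
D_\delta u(\x)=\frac{1}{2^{p-1}\delta}\sum_{s\in\{-1,1\}^p}s_d\,u\Big(\x+\frac{\delta}{2}s\Big)
=\frac{1}{2^{p-1}}\sum_{\mathbf v}\frac{u(\mathbf v+\delta\mathbf e_d)-u(\mathbf v)}{\delta}.
\end{equation}
Here $\mathbf e_d$ is the $d$-th unit vector, and $\mathbf v$ runs over the $2^{p-1}$ vertices of $Q(\x)$ with $v_d=x_d-\delta/2$.

If $u=f\in C^1(\X)$, the mean value theorem shows that each quotient in~\eqref{eq:edge} is a value of $\partial_d f$ on $Q(\x)$. Hence
\begin{equation}\label{eq:eps}
\varepsilon(\delta):=\sup_{\x\in\X}|D_\delta f(\x)-\partial_d f(\x)|
\le\sup_{\x\in\X,\ \mathbf y\in Q(\x)}|\partial_d f(\mathbf y)-\partial_d f(\x)| .
\end{equation}
By uniform continuity, $\varepsilon(\delta)\to0$ as $\delta\to0$. If $f\in C^2(\X)$, then $\partial_d f$ has a bounded gradient on the cubes, so $\varepsilon(\delta)=O(\delta)$.

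\subsection{A2D2E}

Let $\hat f_n$ be a surrogate for $f$ fitted to data $(\x_i,y_i)_{i\le n}$. Write $Z_i=x_{i,d}$, and let $n_k$ count the $Z_i$ in $B_k$. The uncentred A2D2E estimator is
\[
\hat g_n(t)=\sum_{k\le J(t)}\ell_k\hat\beta_k,\qquad
\hat\beta_k=\frac1{n_k}\sum_{i:\,Z_i\in B_k}D_\delta\hat f_n(\x_i).
\]
It is defined on the set $T_n$ of those $t$ for which $n_1,\dots,n_{J(t)}$ are all positive. Put $\eta_n=\sup_\X|\hat f_n-f|$. Whenever the vertices of $Q(\x)$ lie in $\X$, formula~\eqref{eq:edge} gives
\begin{equation}\label{eq:stable}
|D_\delta\hat f_n(\x)-D_\delta f(\x)|\le 2\eta_n/\delta .
\end{equation}

\section{Theoretical Results}

The two theorems and the corollary are numbered as in~\cite{chang}. We begin with the population curve, denoted there by $g_{d,\mathrm{A2D2E},K}$.

\begin{definition}[Population A2D2E curve]
For a given partition and edge length,
\[
g_K(t)=\sum_{k\le J(t)}\ell_k\beta_k,\qquad \beta_k=\E[D_\delta f(X)\mid Z\in B_k].
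\]
\end{definition}

\begin{theorem}[Integral representation]\label{thm:one}
Let $f\in C^1(\X)$, and let $m$ be continuous. Then
\begin{equation}\label{eq:main}
\sup_{t\in[a,b]}|g_K(t)-\gale(t)|\le L\,\varepsilon(\delta)+\Omega+Mh,
\qquad\text{where }\ \Omega=\sum_{k=1}^K\ell_k\osc_{B_k}m .
\end{equation}
In particular, as $h\to0$ with $\delta\le h$:
\begin{itemize}
\item[(i)] $g_K\to\gale$ uniformly on $[a,b]$;
\item[(ii)] if $f\in C^2(\X)$, the error is at most $\Omega+O(h+\delta^2)$. It is $O(h+\delta^2)$ if, in addition, $m$ has bounded variation, for example if $m$ is Lipschitz.
\end{itemize}
\end{theorem}

The proof (Appendix~\ref{app:one}) compares $\beta_k$ with $m(z)$ at every $z\in B_k$ and integrates. The statement in~\cite{chang} omits the term $\Omega$, and Proposition~\ref{prop:slow} shows that it cannot be omitted. We turn next to a fitted surrogate, under the same conditions as in~\cite{chang}.

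\begin{assumption}\label{ass}
The data are i.i.d., with $\x_i$ distributed as $X$, and all design points belong to $\X$. The functions $f$ and $\hat f_n$ are measurable, each $\hat f_n$ is bounded on $\X$, and $\eta_n\to0$ almost surely.
\end{assumption}

\begin{theorem}[Consistency]\label{thm:two}
Fix the partition and $\delta>0$. Under Assumption~\ref{ass}, almost surely $T_n=[a,b]$ for all large $n$, and
\[
\sup_{t\in[a,b]}|\hat g_n(t)-g_K(t)|\to0 .
\]
\end{theorem}

The proof (Appendix~\ref{app:two}) replaces $\hat f_n$ by $f$ before applying the strong law, so it does not matter how $\hat f_n$ depends on the data. The last result lets the partition change with $n$.

\begin{corollary}[Joint consistency]\label{cor}
Let $f\in C^1(\X)$, let $m$ be continuous, and let Assumption~\ref{ass} hold. At sample size $n$, use edge length $\delta_n$ and a partition with largest width $h_n$. The partition may depend measurably on $Z_1,\dots,Z_n$. If $\delta_n\le h_n\to0$ and $\eta_n/\delta_n\to0$ almost surely, then, with $\sup\emptyset=0$,
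\[
\sup_{t\in T_n}|\hat g_n(t)-\gale(t)|\to0\quad\text{almost surely.}
\]
\end{corollary}

The conditions on $f$ and $m$ enter \cite[Corollary~1]{chang} through its use of Theorem~1. The proof in Appendix~\ref{app:cor} repeats the argument for~\eqref{eq:main} on the sample and controls one additional noise term.

\section{Analytical Studies}

\subsection{Proof Comparison}

Table~\ref{tab} lists the steps that have been removed or replaced.

\begin{table}[ht]
\centering\small
\caption{Steps in the proofs of Theorems~\ref{thm:one} and~\ref{thm:two}.}\label{tab}
\begin{tabularx}{\textwidth}{lXX}
\toprule
Step & Chang and Chang~\cite{chang} & This paper\\
\midrule
Local slope & Taylor expansion in $p$ variables with a Hessian, three sign sums, and a remainder estimate & Mean value theorem on an edge\\
\addlinespace
Accumulation & An intermediate point in each bin, collection of remainders, and a limit of Riemann sums & Integration of the single inequality~\eqref{eq:point}, which also gives the error bound\\
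\addlinespace
Surrogate & An auxiliary population curve for $\hat f$ and two separate comparisons with it & Inequality~\eqref{eq:stable} on the sample, then the strong law for $f$\\
\bottomrule
\end{tabularx}
\end{table}

The shorter route also avoids two gaps. The remainder $O(\delta^3)$ used in~\cite{chang} does not follow from $f\in C^2$. Also, the strong law is applied there with $\hat f$ held fixed, although $\hat f_n$ varies with $n$ and with the sample.

Our proof of Corollary~\ref{cor} is longer than the original one. The latter applies the fixed-partition theorem to partitions that change with $n$, which leaves the sampling error uncontrolled. Appendix~\ref{app:cor} supplies that step.

\subsection{Sensitivity of the Rate to $m$ and $\delta$}\label{sec:sens}

\paragraph{Case study on a rough integrand.}
Continuity of $m$ gives no rate at all, even for a polynomial model.

\begin{proposition}[Arbitrarily slow convergence]\label{prop:slow}
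Let $f(x_1,x_2)=x_1x_2$ and $d=1$, and let $\rho_K>0$ tend to zero. There is a compactly supported distribution of $X$, with $m$ and $p_1$ continuous on $[a,b]=[0,1]$ and $\frac12\le p_1\le\frac32$, such that for $K$ equal bins and any $0<\delta\le1/K$,
\[
\limsup_{K\to\infty}\frac{g_K(1)-\gale(1)}{\rho_K}=\infty .
\]
\end{proposition}

The construction is in Appendix~\ref{app:slow}. It meets every hypothesis of \cite[Theorem~1]{chang}, so the choice $\rho_K=2/K\ge h+\delta^2$ refutes the rate clause of that theorem.

\paragraph{Case study on a regular density.}
Regularity of $p_d$ can replace bounded variation of $m$ in Theorem~\ref{thm:one}(ii). If $\bar p_k$ is the mean of $p_d$ over $B_k$, then
\[
\Big|\ell_k\,\E[m(Z)\mid Z\in B_k]-\int_{B_k}m\Big|
=\Big|\int_{B_k}m\,\frac{p_d-\bar p_k}{\bar p_k}\Big|
\le\frac{Mh\osc_{B_k}p_d}{\inf p_d}.
\]
Since $\beta_k$ is within $\varepsilon(\delta)$ of this conditional mean, the sum of these bounds can replace $\Omega$ in~\eqref{eq:main}. The rate $O(h+\delta^2)$ therefore also holds when $f\in C^2(\X)$ and $p_d$ has bounded variation and a positive infimum.

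\paragraph{The role of $\delta^2$.}
When $\delta\le h\le1$, the orders $O(h+\delta^2)$ and $O(h)$ coincide, so second-order accuracy of the slope is never needed. It can fail for $C^2$ models: for $f(x)=\operatorname{sign}(x)|x|^{5/2}$ we have $D_\delta f(0)-f'(0)=(\delta/2)^{3/2}$. It does hold for $f\in C^3(\X)$. By~\eqref{eq:edge}, $D_\delta f(\x)$ is the mean of $\partial_d f$ over the edges in direction $d$. Their centroid is $\x$, so the linear part of $\partial_d f$ at $\x$ averages to zero and $\varepsilon(\delta)=O(\delta^2)$.

\paragraph{Additional remarks and limitations.}
Compactness of $\X$ is explicit in \cite[Theorem~2]{chang} and tacit in Theorem~1 there, whose proof takes the remainder to be uniform on $\X$. Our proof of~\eqref{eq:main} uses it only to control $\varepsilon(\delta)$ and $\sup|m|$. Some such condition is necessary. Let $X_1$ be uniform on $[0,1]$, let $X_2$ be independent with $\PP(X_2=j)=2^{-j}$ for $j\ge1$, and take $f=x_14^{x_2}\sin^2(\pi x_2)$ and $d=1$. Then $m=0$, but $D_\delta f(X)\ge4^{X_2}\sin^2(\pi\delta/2)$, so every $\beta_k$ is infinite for $0<\delta\le1$.

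The set $T_n$ in Corollary~\ref{cor} excludes only points where the estimator divides by zero. Giving empty bins slope zero would not remove this restriction: with $n^2$ equal bins and $\hat f_n=f=x_d$, one would get $\hat g_n(b)\le L/n$, while $\gale(b)=L$.

For the quantile bins used in practice, there is no restriction. Cut at the order statistics of ranks $\lceil kn/K_n\rceil$, $1\le k<K_n$, where $K_n\le n$ and $K_n\to\infty$. Almost surely, every bin is occupied and has empirical mass at most $1/K_n+1/n$. The Glivenko--Cantelli theorem and uniform continuity of the quantile function of $Z$ then give $h_n\to0$. This includes $K_n=n$.

\section{Conclusion}

Read as an average over edges, the A2D2E slope is an average of nearby partial derivatives. The convergence of A2D2E to ALE then follows by integrating one inequality. That inequality also exposes the term missing from the original rate, namely the oscillation of the ALE integrand within bins. The proofs do not use D-optimality, and they apply equally to any fixed nonempty subset of the edges in direction $d$. They say nothing about which subset performs best for a fitted model at a given sample size.

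\appendix

\section{Review of Related Techniques}\label{app:review}

The edge quotients in~\eqref{eq:edge} are the elementary effects of Morris~\cite{morris}. Splitting a finite-difference error into a smoothness term and a noise term divided by the step is standard in derivative-free optimization~\cite{berahas}. Up to its constant, inequality~\eqref{eq:stable} appears in~\cite{chang}, as does the strong law for a ratio. In Theorem~\ref{thm:two} we change the order in which they are used.

Replacing the local slope by the exact derivative turns A2D2E into DALE~\cite{dale}. Variance calculations given the bin assignments appear in~\cite{dale,heiss}, and our conditioning on $Z_1,\dots,Z_n$ is in the same spirit. Lewbel and Schennach~\cite{lewbel} showed that an integral of a conditional mean can be estimated from sample spacings without smoothing, which anticipates the case of one observation per bin. Nobel~\cite{nobel} proves consistency of the regression function itself under data-dependent partitions with sublinearly many cells.

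For discretized causal functionals, Ou and Nabi~\cite{ou} prove a first-order bias bound under a bounded derivative and write the bias as a within-bin covariance. The identities in Sec.~\ref{sec:sens} and Appendix~\ref{app:slow} are of this kind.

\section{Technical Results}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

\begin{proof}
By~\eqref{eq:eps} and the tower property, $\beta_k$ is within $\varepsilon(\delta)$ of $\E[m(Z)\mid Z\in B_k]$, which is an average of values of $m$ on $B_k$. Therefore
\begin{equation}\label{eq:point}
|\beta_k-m(z)|\le\varepsilon(\delta)+\osc_{B_k}m\qquad\text{for every }z\in B_k .
\end{equation}
Integrating over $B_1,\dots,B_{J(t)}$ gives
\[
\Big|g_K(t)-\int_a^{z^{J(t)+1}}m(z)\,dz\Big|\le L\,\varepsilon(\delta)+\Omega .
\]
The upper limit exceeds $t$ by at most $h$, and $|m|\le M$. This proves~\eqref{eq:main}.

For (i), $\varepsilon(\delta)\to0$, and $\Omega\le L\max_k\osc_{B_k}m\to0$ by uniform continuity. For (ii), $\varepsilon(\delta)=O(\delta)=O(h)$, and $\Omega$ is at most $h$ times the total variation of $m$.
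\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}
As a uniform limit of bounded functions, $f$ is bounded on $\X$, so $D_\delta f(X)$ is bounded. By the strong law, almost surely $n_k/n\to\PP(Z\in B_k)>0$ and
\[
\frac1{n_k}\sum_{i:\,Z_i\in B_k}D_\delta f(\x_i)\longrightarrow
\frac{\E[D_\delta f(X)\mathbf 1\{Z\in B_k\}]}{\PP(Z\in B_k)}=\beta_k .
\]
By~\eqref{eq:stable}, $\hat\beta_k$ differs from the left side by at most $2\eta_n/\delta\to0$. Hence
$\sup_t|\hat g_n(t)-g_K(t)|\le L\max_{k\le K}|\hat\beta_k-\beta_k|\to0$ almost surely.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

We use Hoeffding's inequality~\cite{hoeffding}: if $Y_1,\dots,Y_n$ are independent with mean zero and $|Y_i|\le b_i$, then $\PP(|\sum_iY_i|\ge\tau)\le2\exp\big(-\tau^2/(2\sum_ib_i^2)\big)$ for $\tau>0$.

\begin{proof}
Put $\xi_i=\partial_d f(\x_i)-m(Z_i)$, so that $|\xi_i|\le2M$. Let $\bar\xi_k$ be the mean of the $\xi_i$ in an occupied bin $B_k$. By~\eqref{eq:eps} and~\eqref{eq:stable}, $\hat\beta_k-\bar\xi_k$ is within $\varepsilon(\delta_n)+2\eta_n/\delta_n$ of an average of values of $m$ on $B_k$. The argument of Appendix~\ref{app:one} thus gives, for large $n$ and all $t\in T_n$,
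\begin{equation}\label{eq:sample}
|\hat g_n(t)-\gale(t)|\le L\Big(\varepsilon(\delta_n)+\frac{2\eta_n}{\delta_n}\Big)+\Omega+Mh_n+\Big|\sum_{k\le J(t)}\ell_k\bar\xi_k\Big| .
\end{equation}
All terms but the last tend to zero almost surely. To treat the last, let $\lambda$ be Lebesgue measure and set
\[
r=n^{-1/2},\qquad U_n=\bigcup_{i\le n}[Z_i,Z_i+r],\qquad c_k=\lambda(B_k\cap U_n).
\]

\medskip\noindent\textbf{Term 1: The uncovered part.}
Replacing each $\ell_k$ by $c_k$ changes the last term of~\eqref{eq:sample} by at most $2M\lambda([a,b]\setminus U_n)$. Let $F$ be the distribution function of $Z$. For almost every $z\in(a,b)$ we have $F'(z)=p_d(z)>0$. For such $z$ and all large $n$,
\[
\PP(z\notin U_n)=\big(1-F(z)+F(z-r)\big)^n\le\exp\big(-p_d(z)\sqrt n/2\big).
\]
This is summable. By the Borel--Cantelli lemma and Fubini's theorem, almost surely almost every $z\in[a,b]$ lies in $U_n$ for all large $n$. Bounded convergence gives $\lambda([a,b]\setminus U_n)\to0$ almost surely.

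\medskip\noindent\textbf{Term 2: The covered part.}
The intervals that start in $B_k$ cover length at most $rn_k$. Those that start to its left together cover at most length $r$ of it. So $c_k\le2rn_k$ in every occupied bin. For $t\in T_n$ we can therefore write
\[
\sum_{k\le J(t)}c_k\bar\xi_k=\sum_{i\le n}w_i\xi_i,\qquad 0\le w_i\le2r,\qquad\sum_iw_i\le L,
\]
where $w_i=c_k/n_k$ if $Z_i\in B_k$ with $k\le J(t)$, and $w_i=0$ otherwise. In particular, $\sum_iw_i^2\le2rL$.

Given $Z_1,\dots,Z_n$, the weights are fixed and the $\xi_i$ are independent with mean zero. Moreover, $J(t)$ takes at most $n$ values on $T_n$. Apply Hoeffding's inequality conditionally with $b_i=2Mw_i$, take a union bound, and then take expectations:
\[
\PP\Big(\sup_{t\in T_n}\Big|\sum_{k\le J(t)}c_k\bar\xi_k\Big|\ge\tau\Big)
\le2n\exp\Big(-\frac{\tau^2\sqrt n}{16M^2L}\Big).
\]
This is summable for every $\tau>0$, so the supremum tends to zero almost surely by the Borel--Cantelli lemma. Together with Term~1 and~\eqref{eq:sample}, this proves the corollary.
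\end{proof}

\subsection{Proof of Proposition~\ref{prop:slow}}\label{app:slow}

\begin{proof}
Choose positive integers $K_1<K_2<\cdots$ with $\rho_{K_j}\le16^{-j}$, and put
\[
\varphi(z)=\sum_{j\ge1}3^{-j}\cos(2\pi K_jz).
\]
Then $\varphi$ is continuous, $|\varphi|\le\frac12$, and $\int_0^1\varphi=0$. Let $X_1$ have density $1+\varphi$ on $[0,1]$. Let $X_2=\varphi(X_1)+W$, where $W$ is independent of $X_1$ and uniform on $[-\frac12,\frac12]$. All design points lie in $\X=[-2,2]^2$. We have $D_\delta f(\x)=\partial_1f(\x)=x_2$ and $m=\varphi$.

Let $\bar\varphi$ be the step function whose value $\bar\varphi_k$ on $B_k$ is the Lebesgue mean of $\varphi$ there. Then
\[
\ell_k\beta_k-\int_{B_k}\varphi
=\frac{\int_{B_k}\varphi(1+\varphi)}{1+\bar\varphi_k}-\ell_k\bar\varphi_k
=\frac{\int_{B_k}(\varphi-\bar\varphi)^2}{1+\bar\varphi_k}
\ge\frac23\int_{B_k}(\varphi-\bar\varphi)^2 .
\]
For $K=K_j$, the function $\cos(2\pi Kz)$ has integral zero on every bin, so
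\[
\int_0^1(\varphi-\bar\varphi)(z)\cos(2\pi Kz)\,dz=\tfrac12\,3^{-j}.
\]
The Cauchy--Schwarz inequality gives $\int_0^1(\varphi-\bar\varphi)^2\ge\frac12\,9^{-j}$. Summing over the bins, we obtain
\[
g_{K_j}(1)-\gale(1)\ge\tfrac13\,9^{-j}\ge\tfrac13\,(16/9)^j\rho_{K_j},
\]
and $(16/9)^j\to\infty$.
\end{proof}

\end{document}
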